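# Towards Sharp Loss Bounds for Parametric Generalized Category Discovery on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Category Discovery (GCD) asks a classifier to recognize old classes and to cluster unlabeled new ones. Deng et al. (2025) bounded the GCD loss through a Wasserstein distance $W$ between old and new classes. However, their reject term is too small to be valid, and their transport term is trivial for every classifier that rejects well. We replace $W$ by a *Wasserstein deficiency* $W^\circ$, which compares the shapes of classes and ignores their positions. The resulting bound needs neither class balance nor an optimal hypothesis, and it can equal the minimum loss. It has a form in which only $W^\circ$ depends on new-class labels. We prove that its transfer constants and its reject term are optimal. It also bounds the clustering error, with a logarithmic factor for class imbalance that is optimal in order. For Gaussian classes, a variant attains the Bayes error exponent.

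## 1. Introduction

A node classifier deployed on a graph may meet categories for which it has no labels. GCD (Vaze et al., 2022) addresses this situation, and parametric methods such as SimGCD (Wen et al., 2023) solve it by training one classifier with entropy regularization (ER). Deng et al. (2025) brought the task to graphs. Their main theorem (Theorem 3.5) bounds a GCD loss by an old-and-new Wasserstein distance, an ER term, and several terms involving an optimal hypothesis.

That bound has three limitations: **1)** its ER term is incorrect; **2)** its transport term is small only if new nodes are predicted as old; **3)** several terms besides $W$ require new-class labels. This leads to our question:

***Question 1: Which relationship between old and new classes lets old-class data certify a small GCD loss?***

Intuitively, old classes show how the members of one class vary. Suppose that $\mathbf z=\mu+\xi$ and $\mathbf z'=\mu+\xi'$ belong to one new class, whose residuals are distributed like those of an old class. Then $\mathbf z+\xi'=\mathbf z'+\xi$. A classifier that is stable under adding old residuals must therefore agree on $\mathbf z$ and $\mathbf z'$, wherever $\mu$ lies. Formally, we measure the failure of this shape relation by $W^\circ$. **Our main contributions are:**

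1. We identify where the existing bound fails (Proposition 2.1).
2. We prove a GCD loss bound based on $W^\circ$ (Theorem 3.4) and show that it is sharp (Theorem 3.8), answering **Question 1**.
3. We derive clustering error bounds with optimal dependence on imbalance (Theorem 4.1) and with the optimal Gaussian exponent (Theorem 4.2).
4. We give finite-sample guarantees on arbitrary graphs and bound $W^\circ$ on contextual stochastic block models (Sec. 5).

## 2. GCD Preliminaries

We fix the setting, recall the loss, and examine the existing bound.

### 2.1. Problem Formulation

An encoder maps nodes to embeddings $\mathbf z\in\mathbb R^d$. The $C$ classes $\mathcal C=\mathcal L\cup\mathcal U$ consist of old classes $l\in\mathcal L$ and $C_n$ new classes $u\in\mathcal U$. Class $c$ has prior $P(c)>0$ and embedding law $p_c$, and $p=\sum_cP(c)p_c$. On a fixed graph, $p$ may be the law of a uniformly random node.

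Put $b=P(\mathcal U)\in(0,1)$, $a=1-b$, $w_l=P(l)/a$ and $w_u=P(u)/b$. These weights form distributions $w_{\mathcal L},w_{\mathcal U}$ on $\mathcal C$, with largest entries $\pi_{\mathcal L},\pi_{\mathcal U}$.

A classifier is a measurable map $h$ from $\mathbb R^d$ to the simplex $\mathcal Y_C$. Its means over all, old and new data are $\bar h$, $\bar h_{\mathcal L}$ and $\bar h_{\mathcal U}$. We call a quantity *observable* if it is determined by $h$, $p$, $P$ and the old-class laws.

### 2.2. The GCD Loss

Let $L$ be a discrepancy on $\mathcal Y_C$ and let $\mathbf y^c$ be the label vector of class $c$. For independent $\mathbf z\sim p_c$ and $\mathbf z'\sim p_{c'}$, write $G_{cc'}=\mathbb E L(h(\mathbf z),h(\mathbf z'))$. The loss of Deng et al. is

$$L_{te}(h)=\beta L_{\mathcal L}+A+\alpha F+\gamma R,\qquad \alpha,\beta,\gamma>0,\tag{1}$$

where

$$L_{\mathcal L}=\sum_lw_l\mathbb E_{p_l}L(h(\mathbf z),\mathbf y^l),\quad A=\sum_uw_uG_{uu},\quad F=-\sum_{u\ne u'}w_uw_{u'}G_{uu'},\quad R=D_{KL}(w_{\mathcal U}\|\bar h_{\mathcal U}).$$

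In their terminology, $L_{\mathcal L}$ measures **Old Capability**, the attraction $A$ and repulsion $F$ measure **New Capability**, and $R$ measures **Reject Capability**. If $0\le L\le1$, then $L_{te}\ge-\alpha F_0$ with $F_0=1-\sum_uw_u^2$.

The *standard setting* has one-hot labels and $L=\mathrm{TV}=\frac12\|\cdot-\cdot\|_1$. In this setting we also use

$$\mathrm{Err}_{\mathcal U}=\min_\sigma\sum_uw_u\mathbb E_{p_u}[1-h_{\sigma(u)}(\mathbf z)],\qquad \mathrm{Err}=aL_{\mathcal L}+b\,\mathrm{Err}_{\mathcal U},$$

where $\sigma$ ranges over the permutations of $\mathcal U$. For one-hot predictions, $1-\mathrm{Err}_{\mathcal U}$ is their New RACC metric.

### 2.3. The Existing Bound and Its Failure

Let $K=D_{KL}(P\|\bar h)$ and let $h^*$ minimize Eq. (1). Let $E_{\mathcal L},E_{\mathcal U}$ be the means of $L(h,h^*)$ on old and new data. Let $W$ be the transport distance between the new and old joint laws, with cost $r\lambda\|\mathbf z-\mathbf z'\|+L(\mathbf y^u,\mathbf y^l)$, where $r\ge1$ is a Lipschitz constant of $L$. For balanced classes, Deng et al. assert that with high probability

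$$L_{te}(h)\le\alpha F+(2+\beta)\hat L_{\mathcal L}(h^*)+2\hat W+\frac\gamma bK+2E_{\mathcal U}+E_{\mathcal L}+2rS\phi(\lambda)+o(1).\tag{2}$$

Hats denote empirical versions, and $o(1)$ collects the sampling terms. The constant $S$ bounds the loss. The quantity $\phi(\lambda)$ bounds the probability, under the optimal coupling, that $h^*$ violates the $\lambda$-Lipschitz inequality. The part of Eq. (2) that controls $A$ is, in population form,

$$T_0=2E_{\mathcal U}+2L_{\mathcal L}(h^*)+2W+2rS\phi(\lambda).$$

**Proposition 2.1.** *Let $L=\mathrm{TV}$ and let the old labels be one-hot.*

1. *Eq. (2) is false for every $\gamma>0$. For large $\gamma$, it fails even for a classifier with no old-class error.*
2. *For any new label vectors, $T_0\ge2e^{-R}$, and hence $T_0+\gamma R\ge\min\{2,\gamma\}$. For one-hot new labels, $T_0\ge2$.*

Since $A\le1$ always, repairing the ER term alone would not make Eq. (2) informative for a good classifier.

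## 3. Bound the GCD Loss with Old-class Variation

### 3.1. Quantify the Relationship by Shape

Fix a norm and $\lambda\in(0,\infty]$. Let $D_\lambda(\mathbf z,\mathbf z')=\min\{1,\lambda\|\mathbf z-\mathbf z'\|\}$, with $D_\infty=\mathbb I(\mathbf z\ne\mathbf z')$. Let $\mathsf W$ be the transport distance with cost $D_\lambda$.

**Definition 3.1.** The *Wasserstein deficiency* is

$$W^\circ=\sum_uw_u\min_{l\in\mathcal L}\ \inf_\kappa\ \mathsf W(p_u*\kappa,\,p_l),$$

where $*$ is convolution and $\kappa$ ranges over all probability laws on $\mathbb R^d$.

This adapts the convolution criterion for Le Cam's deficiency between translation experiments (Torgersen, 1972). It vanishes if each new class becomes some old class after a shift and the addition of independent noise. For Gaussians, it suffices that each $u$ has an $l$ with $\Sigma_u\preceq\Sigma_l$. In the standard setting, $W^\circ\le1\le W$.

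**Definition 3.2.** Fix centers $\mathbf m_l$, taken to be the class means in all examples. Let $\nu_l$ be the law of $\mathbf z-\mathbf m_l$ for $\mathbf z\sim p_l$. The *residual inconsistency* of $h$ is

$$J=\mathbb E_p\,j(\mathbf z),\qquad j(\mathbf z)=\max_{l\in\mathcal L}\mathbb E_{\xi\sim\nu_l}L(h(\mathbf z),h(\mathbf z+\xi)).$$

Its new-class version is $J_{\mathcal U}=\sum_uw_u\mathbb E_{p_u}j\le J/b$. Replacing $\xi$ by $s\xi$ defines $J^{(s)}$ and $J^{(s)}_{\mathcal U}$.

### 3.2. The Assumption of Our Theory

**Assumption 3.3.** $L$ is a measurable metric bounded by $1$, and $L(h(\mathbf z),h(\mathbf z'))\le D_\lambda(\mathbf z,\mathbf z')$ for all $\mathbf z,\mathbf z'\in\mathbb R^d$.

Deng et al. also work with a bounded metric loss and a Lipschitz classifier, and the bound $1$ is a normalization. Here Lipschitz continuity is optional, because $\lambda=\infty$ admits every classifier. We do not assume bounded embeddings or balanced classes.

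### 3.3. The Sharp GCD Loss Upper Bound Theorem

Let $\psi_b$ be the inverse of the increasing function

$$\varphi_b(x)=bx+a\ln\frac a{1-be^{-x}},\qquad x\ge0.$$

Define the leakage of old data into new outputs, and the dispersion gap, by

$$\Lambda=-\sum_uw_u\ln\Big(1-\frac{a\bar h_{\mathcal L}(u)}{\bar h(u)}\Big),\qquad \Gamma=1-\sum_cP(c)^2-G.$$

Here $G=\mathbb EL(h(\mathbf z),h(\mathbf z'))$ for independent $\mathbf z,\mathbf z'\sim p$. If some $\bar h(u)=0$, set $\Lambda=\infty$.

**Theorem 3.4** (The Sharp GCD Loss Upper Bound). *Under Assumption 3.3, for all class laws and priors,*

$$A\le2J_{\mathcal U}+2W^\circ,\tag{3}$$

$$L_{te}(h)\le\alpha F+\beta L_{\mathcal L}+\min\{1,\,2J_{\mathcal U}+2W^\circ\}+\gamma\,[\psi_b(K)+\Lambda].\tag{4}$$

*Moreover,*

$$L_{te}(h)+\alpha F_0\le\Big(\beta+\frac{2\alpha a^2\pi_{\mathcal L}}{b^2}\Big)L_{\mathcal L}+(1+\alpha\pi_{\mathcal U})\Big(\frac{2J}b+2W^\circ\Big)+\frac{\alpha\Gamma}{b^2}+\gamma\sum_uw_u\ln\frac{P(u)}{(\bar h(u)-a\bar h_{\mathcal L}(u))_+}.\tag{5}$$

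*Every quantity on the right of Eq. (5), except $W^\circ$, is observable.*

**Implications of Theorem 3.4**

*Remark* 3.5. Eq. (4) is the direct replacement for Eq. (2). It contains none of $h^*$, $E_{\mathcal U}$, $E_{\mathcal L}$ and $\phi$. In the setting of Proposition 2.1, its attraction term is at most $T_0$ whenever the labels are one-hot or $R\le\ln2$. It can be $0$ while $T_0$ is arbitrarily large.

*Remark* 3.6. For $0<K<\infty$, Lemma B.2 gives

$$K/b<\psi_b(K)\le K/b+\sqrt{2aK/b},\qquad \psi_b(K)\sim\sqrt{2aK/b}\quad(K\to0).$$

So ER does control rejection, but at a square-root rate, and only when leakage is controlled too. By Theorem 3.8, this increase over the term $K/b$ in Eq. (2) is unavoidable.

*Remark* 3.7. The repulsion $F$ in Eqs. (2) and (4) requires new-class labels. Eq. (5) removes it and bounds the excess over the lowest possible value $-\alpha F_0$.

### 3.4. Illustrative Examples

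Explicit finite instances show which parts of the theorem are necessary.

**Theorem 3.8** (Sharpness). *The following hold in the standard setting with Lipschitz classifiers.*

1. *For every $b$ and every finite $K$, Eq. (4) is an equality on some instance with $\Lambda=J=W^\circ=0$.*
2. *Both sides of Eq. (5) vanish on instances with arbitrarily large $W$.*
3. *If $A\le c_1J_{\mathcal U}+c_2W^\circ$ on all instances, with $c_1,c_2\ge0$, then $c_1\ge2$ and $c_2\ge2$.*
4. *Two instances can share all observables and the value of $W$, while one has $A=0$ and the other has $A=1/2$.*
5. *There are two instances with the same $p$ and $P$, each with $W^\circ=0$ and an error-free classifier with $J=0$, such that every classifier has $\mathrm{Err}_{\mathcal U}\ge1/4$ on one of them.*
6. *For every $s\in[0,1)$, if $J$ is replaced by $J^{(s)}$, the two instances in part 5 can also share their old-class laws.*

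Part 4 shows that $W$ cannot replace $W^\circ$. Part 5 shows that old-class labels are necessary: with them, Theorem 4.1 gives zero error on both instances. Part 6 shows that stability under a full residual cannot be weakened to stability under a fraction of one.

### 3.5. Main Takeaway: Two Lessons

The bound suggests two conditions on the embeddings. **Lesson 1**: *each new class should vary like some old class, or less in the convolution sense*. **Lesson 2**: *classes should remain separable after one old residual is added*. The two conditions are compatible, because translating classes apart does not change $W^\circ$.

## 4. From GCD Loss to GCD Accuracy

This section uses the standard setting.

### 4.1. Class Imbalance Costs a Logarithm

Let $Q=\mathbb E_p[1-\|h(\mathbf z)\|_2^2]$ and define the observable objective

$$B(h)=aL_{\mathcal L}+2J+Q+\mathrm{TV}(\bar h,P).$$

We compare it with the fully supervised errors on clean and perturbed data,

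$$e(h)=\mathbb E[1-h_y(\mathbf z)],\qquad e^+(h)=\mathbb E\max_l\mathbb E_{\xi\sim\nu_l}[1-h_y(\mathbf z+\xi)],$$

where $y$ is the true class of $\mathbf z$. Put $\rho=\max_uw_u/\min_uw_u$ and $\chi=1+\ln\min\{C_n,\rho\}$.

**Theorem 4.1.** *Under Assumption 3.3,*

$$\mathrm{Err}(h)\le(1+\chi)\,[B(h)+2bW^\circ],\tag{6}$$

*and $B(h)\le6e(h)+2e^+(h)$. Hence a minimizer $\hat h$ of $B$ over any family $\mathcal H$ of such classifiers satisfies*

$$\mathrm{Err}(\hat h)\le(1+\chi)\Big[\inf_{h\in\mathcal H}\big(6e(h)+2e^+(h)\big)+2bW^\circ\Big].$$

*The factor in Eq. (6) has optimal order: for every integer $I\ge1$, some instance has $\rho=2^I$, $C_n=2^{I+1}-1$, $W^\circ=0$ and $\mathrm{Err}(h)\ge\frac I4B(h)>0$.*

For balanced new classes the factor is $2$, whatever the dimension or the number of classes.

### 4.2. Gaussian Classes Reach the Bayes Exponent

Adding a full residual doubles the noise variance. Theorem 3.8 rules out smaller perturbations in general, but Gaussian classes allow them.

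**Theorem 4.2.** *Let Assumption 3.3 hold, and let some old class have residual law $\mathcal N(0,\Sigma)$. Put*

$$W^{\rm g}=\sum_uw_u\inf_{\mu,\ 0\preceq\Sigma'\preceq\Sigma}\mathsf W(p_u,\mathcal N(\mu,\Sigma')).$$

*For every integer $N\ge1$ and $s=\tan\frac\pi{4N}$,*

$$A\le2NJ^{(s)}_{\mathcal U}+(4N+2)W^{\rm g},\tag{7}$$

*and the coefficient $2N$ is optimal.*

*Suppose further that $p_c=\mathcal N(\mu_c,\Sigma)$ for all $c$, with $\Sigma\succ0$ and minimum Mahalanobis distance $\Delta>0$ between means. Take $N=\lceil\Delta\rceil$ and replace $2J$ by $2NJ^{(s)}$ in $B$. Any minimizer $\hat h$ over a family containing the Mahalanobis nearest-mean rule satisfies*

$$\mathrm{Err}(\hat h)\le(1+\chi)(3\Delta+5)\,C\,e^{-\Delta^2/8}.$$

*Every classifier has $\mathrm{Err}\ge2\min_cP(c)\,\bar\Phi(\Delta/2)$, where $\bar\Phi$ is the standard normal tail.*

For fixed priors, both bounds are $\exp(-(1+o(1))\Delta^2/8)$ as $\Delta\to\infty$.

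## 5. Apply the Bounds to Graphs

**Finite samples.** Fix the centers and a finite family $\mathcal H$, such as checkpoints fitted on a training split. Then draw $m$ samples from each $p_l$, all independently. Let $\hat L_{\mathcal L}$, $\hat h_{\mathcal L}$ and $\hat J$ be the versions of $L_{\mathcal L}$, $\bar h_{\mathcal L}$ and $J$ that use the empirical old-class laws, with $p$ unchanged. Write $[x]_\theta=x+\sqrt{2\theta x}+2\theta$ and $t=\ln(2(C+2)|\mathcal H|/\delta)$.

**Proposition 5.1.** *With probability at least $1-\delta$, for all $h\in\mathcal H$ and $u\in\mathcal U$,*

$$J\le[\hat J]_{t/m},\qquad L_{\mathcal L}\le[\hat L_{\mathcal L}]_{\pi_{\mathcal L}t/m},\qquad \bar h_{\mathcal L}(u)\le[\hat h_{\mathcal L}(u)]_{\pi_{\mathcal L}t/m}.$$

*If $p$ is known only through $n\ge2$ further independent draws, then, outside another event of probability at most $\delta$, each of $\hat J$, $G$ and $\bar h(c)$ is within $\sqrt{t/(n-1)}$ of its sample average. For $G$, the average is over distinct pairs.*

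The right sides of Eqs. (5) and (6) are nondecreasing in $J$, $L_{\mathcal L}$ and $\bar h_{\mathcal L}(u)$, so these estimates can be substituted. On a fixed graph, $p$ is known exactly and the randomness lies only in which nodes are queried. No independence between node embeddings is then needed.

**Contextual stochastic block models.** Give $n$ nodes independent uniform labels. Link pairs independently with probability $p_{\rm in}$ within a class and $p_{\rm out}$ otherwise. Let $\mathbf x_i=\mu_{y_i}+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. with any law and are independent of labels and edges. Let $\mathbf z_i$ be the mean feature over $i$ and its neighbors, and let $p_c$ be its law given $y_i=c$.

**Proposition 5.2.** *Use the Euclidean norm. Let $\bar p=(p_{\rm in}+(C-1)p_{\rm out})/C>0$, and let $\eta=p_{\rm in}/(C\bar p)$ be the homophily ratio. Then*

$$W^\circ\le2\lambda\max_{c,c'}\|\mu_c-\mu_{c'}\|\sqrt{\frac{1-\eta}{n\bar p}}.$$

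High degree and high homophily therefore support **Lesson 1**, regardless of the feature noise.

## 6. Conclusions

Old classes certify discovery when their within-class variation covers that of the new classes. Theorem 3.4 makes this precise with optimal transfer constants and an optimal reject term, and Sec. 4 converts it into accuracy guarantees.

The theory has limits. It assumes known priors and does not provide an efficient method for minimizing $B$. Like $W$, the quantity $W^\circ$ depends on new-class labels, and it can be large between high-dimensional empirical laws. Proposition 5.2 concerns population laws.

# Appendix

## A. Related Work

**Category Discovery Theory.** The closest work is Deng et al. (2025), whose loss we keep. Their transport argument parallels the domain adaptation bound for **JDOT** (Courty et al., 2017). The analyses of **NSCL** and **SORL** (Sun et al., 2023a;b) study how labels change spectral representations. Wang et al. (2026) bound the spurious accuracy gained by global label matching, using two regularizers and residual terms.

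**Consistency Regularization.** Wei et al. (2021) originated the approach, followed in Theorem 4.1, of bounding clustering error through consistency and predicted class masses. They assume that classes expand under augmentation. Their unsupervised theorem has no logarithmic factor, but it requires the smallest class to outweigh a multiple of the separation error.

**Transferring Within-class Variation.** Borrowing variation from base classes is an established practice (Hariharan & Girshick, 2017). **WCGT** (Niu et al., 2026) transfers within-class covariance in continual GCD and analyzes how it reorders examples.

**Sources of the Techniques.** Definition 3.1 follows Torgersen (1972), who builds on Boll and Le Cam. Lemma B.1 can be viewed as a metric counterpart of the maximal correlation theorem for i.i.d. sums (Dembo et al., 2001). The rotation path in Theorem 4.2 is the device used by Kindler & O'Donnell (2012). The concentration tools in Proposition 5.1 are standard.

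**Current Limitations.** To our knowledge, these works do not bound the GCD loss of an arbitrary classifier by observables and a single old-and-new discrepancy. Theorem 3.4 does so, and it derives the needed expansion from the old classes. Theorem 4.1 imposes no lower bound on class sizes.

## B. Some Proof Auxiliaries

**Lemma B.1.** *Under Assumption 3.3, for all $u$, $l$ and $\kappa$,*

$$G_{uu}\le2\,\mathbb E_{p_u}j+2\,\mathsf W(p_u*\kappa,p_l).$$

*Proof.* Define $g(\mathbf x)=\mathbb E_{\mathbf z\sim p_u}L(h(\mathbf z),h(\mathbf z+\mathbf x-\mathbf m_l))$. By the triangle inequality and the translation invariance of $D_\lambda$, we have $|g(\mathbf x)-g(\mathbf x')|\le D_\lambda(\mathbf x,\mathbf x')$. Integrating against a coupling and taking the infimum gives

$$\mathbb E_{p_u*\kappa}\,g\le\mathbb E_{p_l}g+\mathsf W(p_u*\kappa,p_l)\le\mathbb E_{p_u}j+\mathsf W(p_u*\kappa,p_l).$$

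Draw $\mathbf z,\mathbf z'\sim p_u$ and $\zeta\sim\kappa$ independently, and set $\mathbf v=\mathbf z+\mathbf z'+\zeta-\mathbf m_l$. The vector $\mathbf z'+\zeta$ has law $p_u*\kappa$ and is independent of $\mathbf z$. The same holds with $\mathbf z$ and $\mathbf z'$ exchanged. Therefore

$$G_{uu}\le\mathbb EL(h(\mathbf z),h(\mathbf v))+\mathbb EL(h(\mathbf z'),h(\mathbf v))=2\,\mathbb E_{p_u*\kappa}\,g.\qquad\square$$

**Lemma B.2.** *Every classifier satisfies $R\le\psi_b(K)+\Lambda$, and the estimates of Remark 3.6 hold.*

*Proof.* We have $\varphi_b(0)=0$ and

$$\varphi_b'(x)=b\,\frac{e^x-1}{e^x-1+a}\in(0,b)\qquad(x>0).$$

So $\varphi_b$ increases from $0$ to $\infty$, with $\varphi_b(x)<bx$ for $x>0$ and $\varphi_b(x)\sim bx^2/(2a)$ at $0$. This gives the lower estimate and the asymptotics.

Next, $\varphi_b'(x)\ge bx/(x+a)$, so $\varphi_b(ax)\ge ab\,[x-\ln(1+x)]$. Take $x=k+\sqrt{2k}$ with $k=K/(ab)$. Since $1+x\le e^{\sqrt{2k}}$, we get $\varphi_b(ax)\ge K$. This is the upper estimate.

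For the main claim, assume $K<\infty$ and put $R_0=\sum_uw_u\ln(P(u)/\bar h(u))$. The identity $b\bar h_{\mathcal U}=\bar h-a\bar h_{\mathcal L}$ gives $R=R_0+\Lambda$. If $R_0\le0$, we are done. Otherwise, Jensen's inequality gives $\bar h(\mathcal U)\ge be^{-R_0}$. The log-sum inequality on $\mathcal L$ then yields

$$K\ge bR_0+a\ln\frac a{1-\bar h(\mathcal U)}\ge\varphi_b(R_0).\qquad\square$$

**Lemma B.3.** *Let $f:\mathcal U\to\mathcal C$, $q_c=\sum_{u:f(u)=c}w_u$ and $\tau=\mathrm{TV}(q,w_{\mathcal U})$. Some permutation $\sigma$ of $\mathcal U$ satisfies $\sum_{u:\sigma(u)\ne f(u)}w_u\le\chi\tau$.*

*Proof.* In each nonempty fiber $f^{-1}(c)$ with $c\in\mathcal U$, keep one heaviest class. Call all other new classes *lost*. On the kept classes, $f$ is injective into $\mathcal U$, so it extends to a permutation $\sigma$. It remains to bound the lost weight.

For $x>0$, let $k(x)$ count the lost classes of weight at least $x$, and let $k_c(x)$ count those in $f^{-1}(c)$. For $c\in\mathcal U$,

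$$\sum_{u:f(u)=c}\min\{w_u,x\}-\min\{q_c,x\}\ge x\,k_c(x).$$

If $k_c(x)=0$, this is subadditivity. Otherwise the kept class also has weight at least $x$, so the sum is at least $x(k_c(x)+1)$. For $c\in\mathcal L$, the sum alone is at least $xk_c(x)$. Adding over $c$ gives

$$x\,k(x)\le\sum_{c\in\mathcal U}\big(\min\{w_c,x\}-\min\{q_c,x\}\big)\le\sum_{c\in\mathcal U}(w_c-q_c)_+=\tau.$$

Thus the $i$-th heaviest lost class has weight at most $\tau/i$, and the lost weight is at most $\tau(1+\ln C_n)$. With $w_-=\min_uw_u$, the lost weight also equals

$$\int_0^\infty k(x)\,dx=w_-k(w_-)+\int_{w_-}^{\rho w_-}k(x)\,dx\le\tau(1+\ln\rho).\qquad\square$$

## C. Proofs of the Results on the GCD Loss in Secs. 2 and 3

Some examples specify $h$ at finitely many points only. Such a map extends to a Lipschitz classifier: extend each coordinate and project onto the simplex.

### C.1. Proof of Proposition 2.1

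*Part 1.* Take two old and two new classes with uniform priors, each a distinct point mass. The error-free classifier attains $-\alpha F_0$, so it is a minimizer $h^*$. Choose $\lambda$ above the Lipschitz constants involved. The assumptions of Deng et al. then hold with $r=S=1$ and $\phi(\lambda)=0$.

Let $h$ predict $u_i$ on class $l_i$ and $l_i$ on class $u_i$. Then $K=0$ and $R=\infty$. The left side of Eq. (2) is infinite and the right side is finite.

For the second claim, fix $x>0$ and set

$$h=\mathbf y^l\ \text{ on class }l,\qquad h=e^{-x}\mathbf y^u+(1-e^{-x})\,w_{\mathcal L}\ \text{ on class }u.\tag{8}$$

Then $\bar h(u)=be^{-x}w_u$ and $\bar h(l)=(1-be^{-x})w_l$. Hence $R=x$ and $K=\varphi_b(x)<bx$. The sampling terms in Eq. (2) vanish as the sample grows. All other terms except $\gamma R$ and $\gamma K/b$ are bounded independently of $\gamma$. So Eq. (2) fails for large $\gamma$.

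*Part 2.* Let $((\mathbf z,u),(\mathbf z',l))$ follow the optimal coupling. Splitting on the event that the Lipschitz inequality fails gives $\mathbb EL(h^*(\mathbf z),h^*(\mathbf z'))\le W+rS\phi(\lambda)$. By the triangle inequality,

$$T_0/2\ge\mathbb E\,\mathrm{TV}(h(\mathbf z),\mathbf y^l)\ge\bar h_{\mathcal U}(\mathcal U)\ge e^{-R}.$$

The second step holds because $\mathbf y^l$ has no mass on $\mathcal U$, and the third is Jensen's inequality. The bound on $T_0+\gamma R$ follows from $e^{-R}+R\ge1$. For one-hot labels the label cost is always $1$, so $W\ge1$. $\square$

### C.2. Proof of Theorem 3.4

**Step 1.** We bound the attraction. In Lemma B.1, take the infimum over $l$ and $\kappa$, and average over $u$ with weights $w_u$. This proves Eq. (3).

**Step 2.** Substitute Eq. (3), the bound $A\le1$ and Lemma B.2 into Eq. (1). This proves Eq. (4).

**Step 3.** We eliminate the repulsion. Since $G=\sum_{c,c'}P(c)P(c')G_{cc'}$,

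$$\sum_{c\ne c'}P(c)P(c')(1-G_{cc'})=\Gamma+\sum_cP(c)^2G_{cc}.$$

Each summand on the left is nonnegative, and those with $c,c'\in\mathcal U$ add up to $b^2(F_0+F)$. The triangle inequality gives $G_{ll}\le2\mathbb E_{p_l}L(h(\mathbf z),\mathbf y^l)$. Hence

$$b^2(F_0+F)\le\Gamma+b^2\pi_{\mathcal U}A+2a^2\pi_{\mathcal L}L_{\mathcal L}.$$

**Step 4.** Insert this into Eq. (1) and use $A\le2J/b+2W^\circ$. The last sum in Eq. (5) equals $R$, because $b\bar h_{\mathcal U}=\bar h-a\bar h_{\mathcal L}$. This proves Eq. (5). $\square$

### C.3. Proof of Theorem 3.8

*Part 1.* Use distinct point masses with the required priors, and Eq. (8) with $x=\psi_b(K)$. Then $A=J=W^\circ=\Lambda=0$ and $R=\psi_b(K)$.

*The box instances.* Let $p$ be uniform on $\{\pm1\}^2\times\{0,H\}$ with $H\ge1$. For $i,k\in\{1,2\}$, the instance $\mathcal D_{ik}$ splits the lower square into two old classes by the sign of $z_i$. It splits the upper square into two new classes by the sign of $z_k$. Let $\theta_i=(1+z_i)/2$ and $\omega=z_3/H$, both clipped to $[0,1]$. The Lipschitz classifier

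$$h^{ik}=\big((1-\omega)\theta_i,\ (1-\omega)(1-\theta_i),\ \omega\theta_k,\ \omega(1-\theta_k)\big)$$

is error-free on $\mathcal D_{ik}$.

*Part 2.* In $\mathcal D_{11}$ all classes are translates of each other, so $W^\circ=0$. The residuals are $\pm\mathbf e_2$ and $h^{11}$ ignores $z_2$, so $J=0$. Also $L_{\mathcal L}=\Gamma=R=0$ and $L_{te}=-\alpha F_0$. Meanwhile $W\to\infty$ as $H\to\infty$.

*Part 3.* On $\mathcal D_{11}$, the classifier $h^{12}$ has $A=1/2$. At each upper corner, the two residuals change its prediction by $0$ and by $1/2$. So $J_{\mathcal U}=1/4$, which forces $c_1\ge2$.

Next, flip each new label of $\mathcal D_{11}$ with probability $x$. Then $W^\circ\le x$, while $h^{11}$ has $J=0$ and $A=2x(1-x)$. Letting $x\to0$ forces $c_2\ge2$.

*Part 4.* Use $h^{11}$ on $\mathcal D_{11}$ and $\mathcal D_{12}$. The observables agree. The label cost is constant, so the values of $W$ agree too. The attractions are $0$ and $1/2$.

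*Part 5.* Use $\mathcal D_{11}$ and $\mathcal D_{22}$. Their new labels $y,y'$ are independent and uniform on the upper square. For any permutations $\sigma,\sigma'$, the event $\sigma(y)\ne\sigma'(y')$ has probability $1/2$. On this event, $(1-h_{\sigma(y)})+(1-h_{\sigma'(y')})\ge1$. So the two values of $\mathrm{Err}_{\mathcal U}$ sum to at least $1/2$.

*Part 6.* Keep these two labelings of the upper square. Let the old classes be uniform on $\{\pm1\}^2\times\{0\}$ and $\{\pm1\}^2\times\{-H\}$. Their residual law is the convolution of the uniform laws on $\pm\mathbf e_1$ and $\pm\mathbf e_2$. Hence $W^\circ=0$ for both labelings.

For $s<1$, adding $s\xi$ preserves $z_3$ and the signs of $z_1,z_2$. Each labeling therefore has an error-free classifier with $J^{(s)}=0$. The error argument of part 5 is unchanged. $\square$

## D. Proofs of the Results on Accuracy and Graphs in Secs. 4 and 5

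### D.1. Proof of Theorem 4.1

**Step 1.** We show that each new class has a dominant output. Let $M_u=\mathbb E_{p_u}h$, choose $f(u)\in\arg\max_cM_u(c)$, and put $\epsilon=\sum_uw_u[1-M_u(f(u))]$. For independent $\mathbf z,\mathbf z'\sim p_u$,

$$1-M_u(f(u))\le1-\|M_u\|_2^2=\mathbb E[1-\|h(\mathbf z)\|_2^2]+\tfrac12\mathbb E\|h(\mathbf z)-h(\mathbf z')\|_2^2.$$

The last term is at most $G_{uu}$, since all coordinate differences lie in $[-1,1]$. Thus $\epsilon\le Q/b+A$.

**Step 2.** We match classes to outputs. Define $q$ and $\tau$ as in Lemma B.3. Convexity gives $\mathrm{TV}(q,\bar h_{\mathcal U})\le\epsilon$ and $\mathrm{TV}(\bar h_{\mathcal L},w_{\mathcal L})\le L_{\mathcal L}$. Moreover,

$$b(\bar h_{\mathcal U}-w_{\mathcal U})=(\bar h-P)-a(\bar h_{\mathcal L}-w_{\mathcal L}).$$

Hence $b\tau\le b\epsilon+\mathrm{TV}(\bar h,P)+aL_{\mathcal L}$. Lemma B.3 gives $\mathrm{Err}_{\mathcal U}\le\epsilon+\chi\tau$, so

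$$\mathrm{Err}\le(1+\chi)\,[aL_{\mathcal L}+bA+Q+\mathrm{TV}(\bar h,P)].\tag{9}$$

Eq. (3) now gives Eq. (6).

**Step 3.** We bound $B$. The triangle inequality through the true label vector gives $J\le e+e^+$. Since $1-\|h\|_2^2\le1-h_y^2\le2(1-h_y)$, we have $Q\le2e$. Convexity gives $\mathrm{TV}(\bar h,P)\le e$, and $aL_{\mathcal L}\le e$ by definition. Thus $B\le6e+2e^+$, and the bound for $\hat h$ follows.

**Step 4.** We prove optimality. For $i=0,\dots,I$, create a level of $2^{I-i}$ new classes, each of weight $2^{i-I}/(I+1)$. Add one old class. Let all classes be translates of a uniform law on $2^I$ points, far enough apart that their clean and perturbed points never meet across classes.

Let $h$ be one-hot on all these points, as follows:

- It predicts the old class correctly.
- For $i<I$, it maps the classes of level $i$ two-to-one onto the outputs of level $i+1$.
- On each of these classes, it is constant on both clean and perturbed points.
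- It maps the $2^I$ clean points of the level-$I$ class bijectively onto the outputs of level $0$.

Then $\bar h=P$ and $Q=L_{\mathcal L}=W^\circ=0$. Only the level-$I$ class contributes to $J$, so $B\le2b/(I+1)$. Any permutation misses at least one class in each merged pair, so $\mathrm{Err}\ge bI/(2(I+1))\ge IB/4$. Eq. (6) then shows $B>0$. $\square$

### D.2. Proof of Theorem 4.2

**Step 1.** We treat an exactly Gaussian class. Let $\vartheta=\pi/(4N)$ and

$$g(\mathbf z)=\mathbb E_{\xi\sim\mathcal N(0,\Sigma)}L(h(\mathbf z),h(\mathbf z+s\xi)).$$

Let $\tilde p=\mathcal N(\mu,\Sigma')$ with $\Sigma'\preceq\Sigma$. Draw $X,X'\sim\mathcal N(0,\Sigma')$ and $\zeta\sim\mathcal N(0,s^2(\Sigma-\Sigma'))$ independently. Put $X_t=X\cos t+X'\sin t$. For each $t$, the vector $X_t$ and its derivative $\dot X_t$ are independent with law $\mathcal N(0,\Sigma')$.

Set $\mathbf z_i=\mu+X_{2i\vartheta}$. Then $\mathbf z_0$ and $\mathbf z_N$ are independent. The identity $X_t\pm s\dot X_t=X_{t\pm\vartheta}/\cos\vartheta$ gives

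$$\mathbf z_{i-1}+\big(s\dot X_{2(i-1)\vartheta}+\zeta\big)=\mathbf z_i+\big(-s\dot X_{2i\vartheta}+\zeta\big).$$

Each bracket has law $\mathcal N(0,s^2\Sigma)$ and is independent of the point to which it is added. The triangle inequality through these $N$ common points yields

$$\mathbb EL(h(\mathbf z_0),h(\mathbf z_N))\le2N\,\mathbb E_{\tilde p}\,g.$$

**Step 2.** We transfer to $p_u$. Let $x=\mathsf W(p_u,\tilde p)$. Replacing $\tilde p$ by $p_u$ changes the left side by at most $2x$. It also changes $\mathbb Eg$ by at most $2x$, since $|g(\mathbf z)-g(\mathbf z')|\le2D_\lambda(\mathbf z,\mathbf z')$. Thus $G_{uu}\le2N\mathbb E_{p_u}g+(4N+2)x$. Taking the infimum over $\tilde p$ and averaging over $u$ proves Eq. (7).

For optimality, take $\lambda=\infty$ and one old and one new unit-variance Gaussian class on the line. Let $h$ switch between two one-hot outputs at the new mean. Then $W^{\rm g}=0$ and $A=1/2$. Rotation invariance gives $J^{(s)}_{\mathcal U}=\arctan(s)/\pi=1/(4N)$, so Eq. (7) is an equality.

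**Step 3.** We compute the exponent. Take $\lambda=\infty$, and note that $W^{\rm g}=0$. By Eqs. (7) and (9), $\mathrm{Err}$ is at most $1+\chi$ times the modified objective.

For the nearest-mean rule, a union bound and $\bar\Phi(x)\le\frac12e^{-x^2/2}$ give $e(h)\le\frac C2e^{-\Delta^2/8}$. Adding $s\xi$ multiplies the covariance by $1/\cos^2\vartheta$. Since $\Delta\sin\vartheta\le\pi/4$, the perturbed error $e_s^+(h)$ satisfies

$$e_s^+(h)\le\tfrac C2e^{-\Delta^2\cos^2\vartheta/8}\le\tfrac C2e^{\pi^2/128}e^{-\Delta^2/8}\le Ce^{-\Delta^2/8}.$$

As in Step 3 of Sec. D.1, the modified objective is at most

$$(2N+4)e(h)+2Ne_s^+(h)\le(3\Delta+5)Ce^{-\Delta^2/8}.$$

For the lower bound, the two closest classes are matched to distinct outputs. Their conditional errors sum to at least one minus the total variation distance between their laws. This equals $2\bar\Phi(\Delta/2)$. $\square$

### D.3. Proof of Proposition 5.1

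Let $X$ be a sum of independent variables in $[0,\omega]$, with mean $\mu$. The Chernoff lower-tail bound states that $\Pr(X<\mu-\sqrt{2\omega t\mu})\le e^{-t}$. Outside this event, solving the quadratic inequality in $\sqrt\mu$ gives $\mu\le[X]_{\omega t}$. This applies to $\hat L_{\mathcal L}$ and to each $\hat h_{\mathcal L}(u)$ with $\omega=\pi_{\mathcal L}/m$.

For $J$, let $l(\mathbf z)$ be the first maximizer in Definition 3.2, and let $\xi_{l,i}$ be the $i$-th sampled residual of class $l$. The variables

$$X_i=\mathbb E_{\mathbf z\sim p}L\big(h(\mathbf z),h(\mathbf z+\xi_{l(\mathbf z),i})\big)$$

are independent, lie in $[0,1]$, and have mean $J$. Their average is at most $\hat J$. So the bound applies with $\omega=1/m$. A union bound proves the first claim.

For the second claim, condition on the old-class samples. By Hoeffding (1963), a U-statistic of order one or two with kernel in $[0,1]$ deviates from its mean by more than $x$ with probability at most $2e^{-2\lfloor n/2\rfloor x^2}$. Take $x=\sqrt{t/(n-1)}$ and a union bound over the $(C+2)|\mathcal H|$ statistics. $\square$

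### D.4. Proof of Proposition 5.2

Condition on $y_i=c$. The degree $k$ of node $i$ has law $\mathrm{Bin}(n-1,\bar p)$ for every $c$. Given $k$, the neighbor labels are i.i.d., and each differs from $c$ with probability $1-\eta$.

For a neighbor $i'$, let $V_{i'}=\mu_{y_{i'}}-\mu_c$, with mean $\mathbf v_c$. Then $\mathbf z_i=\mu_c+Y+\zeta$, where $Y=\sum_{i'}V_{i'}/(k+1)$ and $\zeta$ is the average of $k+1$ noise vectors. The law of $\zeta$ does not depend on $c$. With $D_\mu=\max_{c,c'}\|\mu_c-\mu_{c'}\|$,

$$\mathbb E[\|Y-\mathbf v_c\|^2\mid k]=\frac{k\,\mathbb E\|V-\mathbf v_c\|^2+\|\mathbf v_c\|^2}{(k+1)^2}\le\frac{\mathbb E\|V\|^2}{k+1}\le\frac{(1-\eta)D_\mu^2}{k+1}.$$

Also $\mathbb E\frac1{k+1}=\frac{1-(1-\bar p)^n}{n\bar p}\le\frac1{n\bar p}$. By Cauchy–Schwarz, each $p_c$ is therefore within $\mathsf W$-distance $\lambda D_\mu\sqrt{(1-\eta)/(n\bar p)}$ of the law of $\mu_c+\mathbf v_c+\zeta$.

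In Definition 3.1, take any $l$ and let $\kappa$ be the point mass at $\mu_l+\mathbf v_l-\mu_u-\mathbf v_u$. The triangle inequality for $\mathsf W$ finishes the proof. $\square$
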